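# Learning smooth observable leaders without a model in synchronization of directed networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning-based distributed observers normally require the followers to know the structure of the leader's dynamics. This paper constructs a single fully distributed observer that knows only the dimension of the leader's output and is driven by noise-free relative outputs. It synchronizes, with bounded gains, over every fixed digraph rooted at the leader. The leader may be any $C^\infty$ system that has a bounded trajectory and is observable, also to first order, on its limit set. Without persistent excitation, each follower's model converges, and its limit determines exactly the set of steady-state outputs of the leader. A time-weighted version attains any prescribed polynomial rate, whatever the leader's order, with injection gains that are bounded in time average. The observer has infinite memory. For Lipschitz observers with bounded states, we show that a time-invariant design of finite order cannot suffice, that no rate can be guaranteed, and that observability cannot be omitted. The observer is applied to uncertain Euler–Lagrange systems.

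## 1. Introduction

Leader-following synchronization underlies formation control, cooperative manipulation and distributed estimation. Wang and Slotine (2006) distinguished power-based problems, where the followers share the leader's dynamics, from knowledge-based problems, where they must acquire those dynamics from their neighbors.

For linear leaders with unknown parameters, the knowledge-based problem was treated by Wang and Huang (2019) and Baldi et al. (2021), and over digraphs by Wang, Zhang and Chen (2020). Estimation of an unknown source over directed sensor networks is also studied by Wafi and Siami (2026). The starting point of this paper is Wang, Meng, Zhang and Lewis (2021), who gave a fully distributed observer for a nonlinear leader $\dot v=\phi(v)\omega$ with unknown $\omega$. There, the regressor $\phi$ is known, the whole state is exchanged, and learning requires persistent excitation. The followers' graph is undirected, and the directed case is left open.

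Much less is available when the structure of the leader is unknown. Finite neural networks give bounded errors (Zhang and Lewis, 2012). Discontinuous protocols track exactly but produce no model (Cao and Ren, 2012). Nonlinear internal models are built from the equations of the exosystem (Marconi et al., 2007), and smooth finite-dimensional ones are fragile under unstructured perturbations (Bin et al., 2023).

For a single system with measured state, kernel methods remove the finite parameterization. Boffi et al. (2022) prove tracking, and characterize the limiting model assuming that it exists and interpolates the data. Guo et al. (2020) prove convergence on a persistently excited subspace. Shumaylov et al. (2025) study which vector fields are determined by a trajectory.

This paper asks whether the followers need any model of the leader. For smooth, bounded and observable leaders on fixed rooted digraphs, they do not. The contributions are as follows.

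1. One observer synchronizes with all such leaders, with bounded gains, without knowing their vector field, output map or order. A weighted version gives any prescribed polynomial rate, with injection gains bounded on average (Theorem 1).
2. Along every such trajectory, each follower's model converges and identifies the leader's steady-state behavior exactly. No excitation or ergodicity is assumed (Theorem 2).
3. Infinite memory, the weaker gain bound that accompanies a rate, and an observability hypothesis are each unavoidable, in the sense of Proposition 1.

Several ingredients are classical. We use delay embedding (Takens, 1981; Aeyels, 1981), weighted tensor-product spaces (Sloan and Woźniakowski, 1998), filtered adaptive observers (Kreisselmeier, 1977; Zhang, 2002), and adaptive high gain (Willems and Byrnes, 1984). The log-determinant estimate is familiar from Gaussian process regression (Srinivas et al., 2010). Describing a set by a kernel operator follows De Vito et al. (2014). The step that joins them is a dissipation inequality in which the leader's unknown complexity is divided by a gain that each node adapts locally.

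Section 2 states the problem. Section 3 presents and analyzes the observer. Section 4 treats Euler–Lagrange followers, Section 5 gives examples, and Section 6 concludes.

**Notation.** Elements of $\ell^2$ are columns, with inner product $f^\top g$. A *parameter* is a matrix with $n$ columns in $\ell^2$. The symbol $|\cdot|$ denotes the Euclidean, $\ell^2$ or Frobenius norm. We write $\operatorname{cas}=\cos+\sin$. The letter $C$ denotes constants that are independent of time but may depend on the leader, graph, design and initial data.

## 2. Preliminaries and problem formulation

### 2.1 Graph theory

The followers are nodes $1,\dots,N$ and the leader is node $N+1$. The constant weight $a_{ij}\ge0$ is positive when follower $i$ receives information from node $j$.

**Assumption 1.** Every follower is reachable from the leader by a directed path.

Let $H$ be the Laplacian with the leader's row and column removed. Under Assumption 1 it is a nonsingular M-matrix. Hence there are $\Pi=\operatorname{diag}(\pi_i)>0$ and $\lambda_0>0$ such that

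$$\Pi H+H^\top\Pi\ge 2\lambda_0 I \tag{1}$$

(Berman and Plemmons, 1994, Chapter 6).

### 2.2 Problem formulation

The leader is

$$\dot v=p(v),\qquad y=h(v),\qquad v\in\mathbb R^m,\quad y\in\mathbb R^n. \tag{2}$$

The followers know $n$. They do not know $m$, $p$, $h$, or a bound on any of these.

**Assumption 2.** The maps $p,h$ are $C^\infty$, and $v(t)$ is bounded for $t\ge0$.

Let $X_t$ be the flow of $p$ and $\Lambda$ the positive limit set of $v$. This set is compact and invariant.

**Assumption 3.**

1. For distinct $w,w'\in\Lambda$, there is $t\in\mathbb R$ with $h(X_tw)\ne h(X_tw')$.
2. For $w\in\Lambda$ and $0\ne\zeta\in\mathbb R^m$, there is $t\in\mathbb R$ with $D(h\circ X_t)(w)\zeta\ne0$.

Assumption 3 holds automatically when the state is measured. It is the property on which delay reconstruction rests. The *steady-state behavior* of the leader is

$$\mathcal B=\{\,t\mapsto h(X_tw):w\in\Lambda\,\}.$$

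Give $\mathcal B$ the topology of locally uniform convergence. By Assumption 3, the time shift on $\mathcal B$ is conjugate to the flow on $\Lambda$.

Follower $i$ generates an estimate $\hat y_i$ and measures only

$$z_i=\sum_{j=1}^{N+1}a_{ij}(\hat y_j-\hat y_i),\qquad \hat y_{N+1}=y. \tag{3}$$

**Problem 1.** Find one observer, independent of the leader and the graph, whose states are bounded and for which $\hat y_i-y\to0$. Each follower should also learn a model that is exact on $\mathcal B$ and determines $\mathcal B$.

Fix delays $\tau_j\in[0,j]$, $j\ge1$, that are dense in $[0,\infty)$. A suitable enumeration of the nonnegative rationals will do. For $w$ near $\Lambda$, put

$$E_d(w)=\big(h(X_{-\tau_j}w)\big)_{j\le d}.$$

We extend $y$ to negative times by the constant $y(0)$. Then $y$ is bounded and Lipschitz on $\mathbb R$.

**Lemma 1.** *Under Assumptions 2 and 3, there are $d$, $t_0$ and a compactly supported $C^\infty$ map $F$ such that $E_d$ is injective on $\Lambda$ and*

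$$\dot x(t)=F\big(x(t-\tau_1),\dots,x(t-\tau_d)\big). \tag{4}$$

*Equation (4) holds for every $x\in\mathcal B$ and $t\in\mathbb R$, and for $x=y$ and $t\ge t_0$.*

*Proof.* The pairs $(w,\zeta)$ with $w\in\Lambda$ and $|\zeta|=1$ form a compact set. Hence there is a finite set of times for which $w\mapsto(h(X_tw))_t$ has injective derivative on $\Lambda$. This map separates all sufficiently close pairs in $\Lambda$. The remaining pairs form a compact set, and finitely many further times separate them.

Composing with $X_{-T}$ for large $T$ makes all these times negative. Injectivity of a map and of its derivative on a compact set persists under $C^1$-small perturbations, so the times can be moved to points $-\tau_j$. Thus, for some $d$, the map $E_d$ is an injective immersion on $\Lambda$. It therefore embeds an open neighborhood $U$ of $\Lambda$.

Let $K\subset U$ be a compact neighborhood of $\Lambda$. The smooth map $(Dh\,p)\circ E_d^{-1}$ extends from $E_d(K)$ to a compactly supported smooth map $F$. Since $v(t)\in K$ for all large $t$, (4) follows. ∎

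## 3. Learning-based distributed observer design

### 3.1 Observer design

The design has two constants: a rate exponent $\nu\ge0$, and a smoothness exponent $\beta\ge2$ with $\beta>\nu+1$. Put

$$r(t)=\Big(1+\frac{t}{2\nu}\Big)^{\nu}\quad(\nu>0),\qquad r(t)\equiv1\quad(\nu=0).$$

Then $r\ge1$ and $0\le\dot r\le r/2$. In particular, $r(t+\tau)\le e^{\tau/2}r(t)$ for $\tau\ge0$.

Let $k=(k_{jl})$, with $j\ge1$ and $1\le l\le n$, range over the integer arrays with finitely many nonzero entries. For a bounded continuous signal $x$, define the regressor $\phi[x]=(\phi_k[x])_k$ by

$$\phi_k[x](t)=c_k\operatorname{cas}\Big(\sum_{j,l}k_{jl}\arctan x_l(t-\tau_j)\Big),\qquad c_k=\prod_{k_{jl}\ne0}2^{-j}|k_{jl}|^{-\beta}. \tag{5}$$

With $\phi^i=\phi[\hat y_i]$, follower $i$ runs

$$
\begin{aligned}
\dot{\hat y}_i&=\hat\omega_i^\top\phi^i+(\kappa_i+g_i)z_i, & g_i&=r\,\psi_i^\top P_i\psi_i,\\
\dot\psi_i&=-\psi_i+\phi^i, & \dot{\hat\omega}_i&=rP_i\psi_i z_i^\top,\\
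\dot P_i&=-\frac{r}{4\kappa_i}P_i\psi_i\psi_i^\top P_i, & \dot\kappa_i&=r|z_i|^2 .
\end{aligned}\tag{6}
$$

Here $\psi_i\in\ell^2$, $\hat\omega_i$ is a parameter, and $P_i$ is an operator on $\ell^2$. We take $\psi_i(0)=0$ and $P_i(0)=I$. The values $\hat y_i(0)$, $\hat\omega_i(0)$ and $\kappa_i(0)>0$ are arbitrary, and $\hat y_i(t)=\hat y_i(0)$ for $t<0$.

**Remark 1.** Only the $n$-vectors $\hat y_i$ cross the links. No node needs its degree, the network size, or knowledge of whether it is adjacent to the leader. For $\nu=0$ the observer is time invariant. For $\nu>0$ the nodes use a common clock.

### 3.2 Convergence analysis

**Lemma 2.** *The regressor has the following properties.*

1. *$\sum_kc_k^{2/\beta}<\infty$ and $|\phi_k|\le\sqrt2\,c_k$. In particular, $\phi$ is uniformly bounded in $\ell^2$.*
2. *There is $L$ such that*
$$|\phi[x](t)-\phi[x'](t)|^2\le L\sum_j4^{-j}|x(t-\tau_j)-x'(t-\tau_j)|^2. \tag{7}$$
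3. *For every $d$ and every compactly supported smooth $G:\mathbb R^{nd}\to\mathbb R$, there is $f\in\ell^2$ with $f^\top\phi[x](t)=G(x(t-\tau_1),\dots,x(t-\tau_d))$ for all $x$ and $t$.*

*Proof.* 1) The sum equals

$$\prod_{j\ge1}\Big(1+2\cdot4^{-j/\beta}\sum_{\mu\ge1}\mu^{-2}\Big)^n<\infty.$$

Since $c_k\le1$, the sum $\sum_kc_k^2$ is also finite.

2) Let $u_{jl}$ be the difference of the two arctangents in (5). The left side of (7) is at most $2\sum_kc_k^2(\sum_{j,l}k_{jl}u_{jl})^2$. Sum first over finite boxes that are symmetric under changes of sign of the $k_{jl}$. The cross terms cancel, and in the limit we obtain $2\sum_{j,l}u_{jl}^2\sum_kc_k^2k_{jl}^2$. Finally,

$$\sum_kc_k^2k_{jl}^2\le2\cdot4^{-j}\Big(\sum_{\mu\ge1}\mu^{2-2\beta}\Big)\sum_kc_k^2,$$

and $\arctan$ is 1-Lipschitz.

3) The function $\vartheta\mapsto G(\tan\vartheta)$ has compact support in $(-\pi/2,\pi/2)^{nd}$. Extended by zero to $[-\pi,\pi]^{nd}$, it is smooth and periodic. Its coefficients $G_k$ in the Fourier basis $\operatorname{cas}(k\cdot\vartheta)$ decay faster than any power of $|k|$. On arrays supported in $j\le d$, the numbers $1/c_k$ grow polynomially. Take $f_k=G_k/c_k$ on those arrays and $f_k=0$ elsewhere. ∎

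By (7), the right side of (6) is Lipschitz on bounded sets, with the past measured in the supremum norm, as long as $\kappa_i\ge\kappa_i(0)$. The contraction principle gives a unique solution on a maximal interval $[0,t^*)$. If $t^*<\infty$, this solution is unbounded.

Along the solution, $\psi_i$ is bounded and

$$P_i^{-1}=R_i:=I+\int_0^t\rho_i\psi_i\psi_i^\top ds,\qquad \rho_i=\frac{r}{4\kappa_i}. \tag{8}$$

Thus $0<P_i\le I$, and $P_i$ is nonincreasing.

For an arbitrary fixed parameter $\omega$, define

$$\tilde y_i=\hat y_i-y,\qquad \tilde\omega_i=\hat\omega_i-\omega,\qquad \chi_i=\tilde y_i-\tilde\omega_i^\top\psi_i,\qquad \delta_i=\omega^\top\phi^i-\dot y.$$

Write $\tilde y$ for the stack of the $\tilde y_i$. Set $\|f\|_t^2=\int_0^tr|f|^2ds$, and write $f\in L_r^2$ if this quantity is bounded for $t\in[0,\infty)$.

**Lemma 3.** *The function*

$$V_i=\frac{r}{2\kappa_i}|\chi_i|^2+\frac12\operatorname{tr}\big(\tilde\omega_i^\top R_i\tilde\omega_i\big)$$

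*satisfies*

$$\dot V_i\le r\,z_i^\top\tilde y_i+\frac r{\kappa_i}\Big(-\frac14|\chi_i|^2+2|\delta_i|^2+3|\tilde y_i|^2\Big). \tag{9}$$

*Proof.* We drop the index $i$. Since $\dot{\hat\omega}^\top\psi=gz$, the gain $g$ cancels in the derivative of $\chi$:

$$\dot\chi=-\chi+\kappa z+\delta+\tilde y.$$

The second term of $V$ has derivative

$$r\,z^\top\tilde\omega^\top\psi+\frac r{8\kappa}|\tilde\omega^\top\psi|^2,\qquad\text{where }\ \tilde\omega^\top\psi=\tilde y-\chi.$$

Using $\dot\kappa\ge0$, $\dot r\le r/2$ and $|\tilde y-\chi|^2\le2|\tilde y|^2+2|\chi|^2$, we get

$$\dot V\le r\,z^\top\tilde y+\frac r\kappa\Big(-\frac12|\chi|^2+\chi^\top(\delta+\tilde y)+\frac14|\tilde y|^2\Big).$$

Now use $\chi^\top(\delta+\tilde y)\le\frac14|\chi|^2+2|\delta|^2+2|\tilde y|^2$. ∎

**Theorem 1 (Synchronization).** *Under Assumptions 1–3, the following hold for every follower.*

1. *The solution exists for all $t\ge0$, and $\hat y_i,\psi_i,\hat\omega_i,P_i,\kappa_i$ are bounded.*
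2. *$\tilde y_i\in L_r^2$ and $\tilde y_i(t)=o(t^{-\nu/3})$.*
3. *$\int_0^tg_i\,ds=O(t^{(\nu+1)/\beta})=o(t)$. If $\nu=0$, then $g_i$ is bounded, and so is every other gain in (6).*

*Proof.* By Lemmas 1 and 2, there is a parameter $\omega$ such that

$$\omega^\top\phi[x]=\dot x\quad(x\in\mathcal B),\qquad \omega^\top\phi[y](t)=\dot y(t)\quad(t\ge t_0). \tag{10}$$

We use this $\omega$ from now on.

*Step 1: the regressor error.* Put $\Delta_i=\phi^i-\phi[y]$. The past of $\tilde y_i$ is constant, so

$$\int_0^tr(s)|\tilde y_i(s-\tau_j)|^2ds\le e^{j/2}\big(C+\|\tilde y_i\|_t^2\big).$$

Since $\sum_j4^{-j}e^{j/2}<\infty$, (7) gives

$$\|\Delta_i\|_t^2\le C\big(1+\|\tilde y_i\|_t^2\big). \tag{11}$$

By (10), $\delta_i-\omega^\top\Delta_i$ is bounded and vanishes for $t\ge t_0$. Integrating (9), we find $C_0$ such that, for $0\le T\le t<t^*$,

$$V_i(t)+\int_T^t\frac{r|\chi_i|^2}{4\kappa_i}ds\le V_i(T)+\int_T^tr\,z_i^\top\tilde y_i\,ds+\frac{C_0}{\kappa_i(T)}\big(1+\|\tilde y_i\|_t^2\big). \tag{12}$$

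*Step 2: the gains are bounded.* Let $\mathcal U$ be the set of nodes whose $\kappa_i$ is unbounded on $[0,t^*)$. Given $\eta>0$, choose $T<t^*$ with $\pi_iC_0/\kappa_i(T)\le\eta$ for every $i\in\mathcal U$. For these nodes, (12) yields

$$-\pi_i\int_T^tr\,z_i^\top\tilde y_i\,ds\le\pi_iV_i(T)+\eta\big(1+\|\tilde y_i\|_t^2\big).$$

For $i\notin\mathcal U$, the quantity $\|z_i\|_t^2=\kappa_i(t)-\kappa_i(0)$ is bounded. The same integral is then at most $C\|\tilde y\|_t$ by the Cauchy–Schwarz inequality.

We have $z=-(H\otimes I_n)\tilde y$, so (1) gives $-\sum_i\pi_iz_i^\top\tilde y_i\ge\lambda_0|\tilde y|^2$. Summing over all nodes,

$$\lambda_0\|\tilde y\|_t^2\le C_T+C\|\tilde y\|_t+\eta\big(N+\|\tilde y\|_t^2\big), \tag{13}$$

where $C_T$ does not depend on $t$. With $\eta=\lambda_0/2$, this bounds $\|\tilde y\|_t$. Hence $\|z\|_t$ is bounded and $\mathcal U$ is empty.

Now (12) with $T=0$ bounds $V_i$ and $\|\chi_i\|_t$. Since $R_i\ge I$, $r\ge1$ and $\kappa_i$ is bounded, $\tilde\omega_i$ and $\chi_i$ are bounded. So is $\tilde y_i=\chi_i+\tilde\omega_i^\top\psi_i$. Thus $t^*=\infty$, part 1 holds, and

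$$\tilde y_i,\ z_i,\ \chi_i,\ \Delta_i\in L_r^2. \tag{14}$$

*Step 3: pointwise decay.* Let $M(t)=\max_i|\tilde y_i(t)|$. Choose $B>0$ that bounds $M$ and every $|\hat\omega_i^\top\phi^i-\dot y|$.

At a node attaining the maximum, (3) gives $\tilde y_i^\top z_i\le0$. Since $\kappa_i+g_i\ge0$, it follows that $\dot M\le B$ almost everywhere. For $t\ge1$ we therefore have $M\ge M(t)/2$ on $[t-M(t)/(2B),\,t]\subset[t-1,t]$. Consequently,

$$r(t)M(t)^3\le8Be^{1/2}\int_{t-1}^tr|\tilde y|^2ds\to0.$$

This proves part 2.

*Step 4: the learning gain.* The operator $R_i-I$ is continuously differentiable in trace norm. Jacobi's formula gives

$$\frac d{dt}\operatorname{tr}\log R_i=\operatorname{tr}(P_i\dot R_i)=\frac{g_i}{4\kappa_i}.$$

By Jensen's inequality, $(\log R_i)_{kk}\le\log(R_i)_{kk}$. The $k$th entry of $\psi_i$ is at most $\sqrt2c_k$ in absolute value, so $(R_i)_{kk}\le1+Cc_k^2\int_0^tr\,ds$. Using $\log(1+u)\le\beta u^{1/\beta}$ and the boundedness of $\kappa_i$,

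$$\int_0^tg_i\,ds\le C\Big(\int_0^tr\,ds\Big)^{1/\beta}\sum_kc_k^{2/\beta}=O\big(t^{(\nu+1)/\beta}\big).$$

If $\nu=0$, then $g_i\le|\psi_i|^2$ and $|rP_i\psi_i|\le|\psi_i|$. ∎

The order of the leader affects the constants but not the exponents. We now determine what the followers learn.

**Theorem 2 (Learning).** *Under Assumptions 1–3, the following hold for every follower.*

1. *$\hat\omega_i(t)$ converges in norm to some $\omega_i^\infty$, and $P_i(t)$ converges strongly to some $P_i^\infty$.*
2. *Every $x\in\mathcal B$ solves the learned equation $\dot x=(\omega_i^\infty)^\top\phi[x]$. Moreover, $\hat\omega_i^\top\phi^i-\dot y\to0$.*
3. *A bounded continuous signal $x:\mathbb R\to\mathbb R^n$ belongs to $\mathcal B$ if and only if $P_i^\infty\phi[x](t)=0$ for all $t$.*
4. *For all $t\ge s\ge\max\{1,t_0\}$,*
$$\big|\hat\omega_i(t)^\top\phi[y](s)-\dot y(s)\big|\le Cs^{-\nu/5}.$$

*Proof.* The weight $\rho_i$ lies between two positive multiples of $r$.

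1) A decreasing family of positive operators converges strongly, so $P_i^\infty$ exists. Put $u_i=4\kappa_iz_i+\tilde y_i-\chi_i$, which lies in $L_r^2$ by (14). From (6) and (8),

$$\frac d{dt}(R_i\tilde\omega_i)=\rho_i\psi_iu_i^\top.$$

Hence, for $t\ge T$,

$$\tilde\omega_i(t)=P_i(t)R_i(T)\tilde\omega_i(T)+P_i(t)\int_T^t\rho_i\psi_iu_i^\top ds. \tag{15}$$

For a unit vector $e\in\ell^2$, (8) gives

$$\int_0^t\rho_i(s)\big(\psi_i(s)^\top P_i(t)e\big)^2ds\le e^\top P_i(t)e\le1. \tag{16}$$

By the Cauchy–Schwarz inequality, each column of the last term in (15) has norm at most $(\int_T^\infty\rho_i|u_i|^2ds)^{1/2}$. This tends to zero as $T\to\infty$, uniformly in $t$. For fixed $T$, the first term in (15) converges. Thus $\tilde\omega_i(t)$ is Cauchy.

2) Let $\dot\psi=-\psi+\phi[y]$ with $\psi(0)=0$. Then

$$\frac d{dt}\big(r|\psi_i-\psi|^2\big)\le-\frac r2|\psi_i-\psi|^2+r|\Delta_i|^2,$$

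so $\psi_i-\psi\in L_r^2$. The subspace

$$\mathcal F=\{f\in\ell^2:f^\top\psi\in L_r^2\}$$

is therefore unchanged if $\psi$ is replaced by $\psi_i$.

The bound on $V_i$, together with (8), gives

$$\int_0^t\rho_i(s)\,|\tilde\omega_i(t)^\top\psi_i(s)|^2ds\le C. \tag{17}$$

Let $t\to\infty$ in (16) and (17) and apply Fatou's lemma. It follows that $\mathcal F$ contains the range of $P_i^\infty$ and the columns of $\omega_i^\infty-\omega$.

Take any $f\in\mathcal F$. By (7), $\phi[y]$ is Lipschitz in time. The square-integrable function $f^\top\psi$ thus has a bounded Lipschitz derivative. By Barbalat's lemma, it and its derivative tend to zero. Their sum is $f^\top\phi[y]$, so

$$f^\top\phi[y](t)\to0. \tag{18}$$

If $v(t_k)\to w\in\Lambda$ with $t_k\to\infty$, and $x(t)=h(X_tw)$, then $\phi[y](t_k)\to\phi[x](0)$ by (7) and dominated convergence. Since $\mathcal B$ is shift invariant,

$$f^\top\phi[x]\equiv0\qquad(f\in\mathcal F,\ x\in\mathcal B). \tag{19}$$

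Apply (19) to the columns of $\omega_i^\infty-\omega$ and use (10). This proves the first claim of part 2.

For $t\ge t_0$, we have $\hat\omega_i^\top\phi^i-\dot y=\tilde\omega_i^\top\phi[y]+\hat\omega_i^\top\Delta_i$. The first term tends to zero by part 1 and (18). The second does so by (7) and Theorem 1.

3) Necessity follows from (19), because $P_i^\infty$ is self-adjoint with range in $\mathcal F$.

Conversely, suppose that $P_i^\infty\phi[x](0)=0$, and put $\xi_d=(x(-\tau_j))_{j\le d}$. We claim that $\xi_d\in E_d(\Lambda)$ for every $d$.

If not, choose a compactly supported smooth $G$ that vanishes near $E_d(\Lambda)$ and has $G(\xi_d)=1$. Let $f$ represent $G$ as in Lemma 2. Then $f^\top\phi[y](t)=0$ for all large $t$, so $f^\top\psi=O(e^{-t})$ and $f\in\mathcal F$. Hence $f^\top R_i(t)f\le C$, and

$$1=\big(f^\top\phi[x](0)\big)^2\le\big(f^\top R_i(t)f\big)\,\big(\phi[x](0)^\top P_i(t)\phi[x](0)\big)\to0.$$

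This contradiction proves the claim.

The sets $\{w\in\Lambda:E_d(w)=\xi_d\}$ are thus nonempty, compact and nested. Let $w_0$ be a common point. By density of the delays, $x(-s)=h(X_{-s}w_0)$ for all $s\ge0$.

If $P_i^\infty\phi[x]$ vanishes at every time, the same argument gives $w_t\in\Lambda$ that reproduces the past of $x$ at time $t$. By Lemma 1, past outputs determine a point of $\Lambda$. Hence $w_t=X_tw_0$, and $x\in\mathcal B$.

4) Fix $t$ and put $e(\sigma)=\tilde\omega_i(t)^\top\psi(\sigma)$. By (17) and $\psi_i-\psi\in L_r^2$,

$$\|e\|_{L^2(s-1,s)}\le Cr(s)^{-1/2}.$$

Also, $\dot e$ is Lipschitz with a constant independent of $t$. On $[s-\epsilon,s]$, with $0<\epsilon\le1$, the function $e$ differs from its affine Taylor polynomial at $s$ by at most $C\epsilon^2$. Equivalence of norms on affine functions, after rescaling, gives

$$|e(s)|+|\dot e(s)|\le C\big(\epsilon^{-3/2}r(s)^{-1/2}+\epsilon\big).$$

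Take $\epsilon=r(s)^{-1/5}$. Since $e(s)+\dot e(s)=\tilde\omega_i(t)^\top\phi[y](s)$, (10) completes the proof. ∎

The limits $(\omega_i^\infty,P_i^\infty)$ may differ between nodes, but they describe the same set $\mathcal B$. Each follower therefore determines the flow on $\Lambda$ up to conjugacy, including its periodic orbits and topological entropy. The conclusion concerns $\Lambda$ only. Part 4 adds that later adaptation never spoils the accuracy already reached on observed data.

**Remark 2 (Unobservable leaders).** The followers cannot check Assumption 3, but a guarantee remains without it. Take $\omega=0$ in Lemma 3, so that $\delta_i=-\dot y$ is bounded. Then (12) and (13) hold with the constants $1$ and $N$ in their last terms multiplied by $\int_0^tr\,ds$. Step 2 again excludes finite escape. Letting $t\to\infty$ and then $\eta\to0$ gives $\|\tilde y\|_t^2=o(\int_0^tr\,ds)$. Under Assumptions 1 and 2 alone, the network thus synchronizes in weighted mean square, possibly with unbounded gains.

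**Remark 3 (Finitely many parameters at each time).** Order the entries of $\phi$ by decreasing $c_k$, and let $\phi^i(t)$ retain only the first $\lfloor t^\gamma\rfloor$. By Lemma 2, the omitted part has squared norm $O(t^{-\gamma(\beta-1)})$. If $\gamma(\beta-1)>\nu+1$, then (11) and $\Delta_i\to0$ remain valid. Apart from the entrywise bound and the Lipschitz property needed for existence, these are the only facts about $\phi^i$ used above. Theorems 1 and 2 therefore still hold.

With $\hat\omega_i(0)=0$, only $O(t^{2\gamma})$ entries of $\psi_i$, $\hat\omega_i$ and $P_i-I$ are nonzero at time $t$. The node also keeps a record of $\hat y_i$. The exponent $\gamma$ can be made arbitrarily small by increasing $\beta$.

### 3.3 Necessity of the restrictions

Consider one follower and one output, so that $z=y-\hat y$. Let the observer be

$$\dot\xi(t)=\mathsf f\big(t,\xi_t,z(t)\big),\qquad \hat y=\mathsf h(\xi),$$

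with fixed constant initial history. Here $\xi$ takes values in a Banach space, and $\xi_t$ is its past, with the supremum norm.

Call the observer *regular* if $\mathsf f$ is continuous and $\mathsf f,\mathsf h$ are Lipschitz on bounded sets in their state and input arguments, uniformly in $t$. Say that it *succeeds* if $\xi$ exists and is bounded on $[0,\infty)$, and $z\to0$. For $\nu=0$, observer (6) is regular and succeeds under Assumptions 2 and 3.

**Proposition 1.**

1. *No regular observer that is an autonomous ordinary differential equation in $\mathbb R^q$ succeeds for all leaders satisfying Assumptions 2 and 3.*
2. *Let $\varrho(t)>0$ decrease to zero. No regular observer succeeds with $z=O(\varrho)$ for all leaders satisfying Assumptions 2 and 3.*
3. *There is a $C^\infty$ system of order four for which every regular observer, even one designed from its equations, fails on some bounded trajectory.*

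*Proof.* Let $\bar y_T$ be the output obtained by running the observer from time $T$ with $z=0$. It depends only on $y|_{[0,T]}$. If the observer succeeds, Gronwall's inequality shows that, for all large $T$, this prediction exists on $[T,T+1]$ and

$$\sup_{[T,T+1]}|\bar y_T-y|\le C\sup_{[T,T+1]}|z|. \tag{20}$$

1) Take $\dot v_1=-v_2$, $\dot v_2=v_1$, $v(0)=(1,0)$, and

$$h(v)=v_1+\sum_{k=2}^{q+2}b_k\operatorname{Re}(v_1+\mathrm iv_2)^k.$$

The first Fourier coefficients of the output recover the initial state linearly. So Assumption 3 holds for every $b\in\mathbb R^{q+1}$.

Suppose that the observer succeeds, and let $\xi^*$ be a limit point of $\xi(2\pi k)$. By continuous dependence, the solution with $z=0$ starting at $\xi^*$ has output $y$ on $[0,2\pi]$. Thus $b$ is the image of $\xi^*$ under one fixed locally Lipschitz map, defined on an open subset of $\mathbb R^q$. The range of this map has measure zero in $\mathbb R^{q+1}$. The observer therefore fails for almost every $b$.

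2) For $k\ge2$, put

$$I_k=\Big[-\frac1{2k},-\frac1{2k+1}\Big],\qquad J_k=\Big[-\frac1{2k+1},-\frac1{2k+2}\Big].$$

Fix a smooth bump that is positive exactly on $(0,1)$ and has maximum one. Let $b_k$ and $\bar b_k$ be its affine copies on $I_k$ and $J_k$. For $\lambda_k\in[0,1)$ and $s_k\in\{0,1\}$, define

$$p(v)=e^{1/v}\Big(1-\sum_k\lambda_kb_k(v)+\sum_ks_k\bar b_k(v)\Big)\quad(v<0),\qquad p(v)=0\quad(v\ge0).$$

Each derivative of the bumps grows polynomially in $k$, so $p$ is smooth. With $y=v$ and $v(0)=-1$, the trajectory increases to zero, and Assumptions 2 and 3 hold.

Let $t_k$ be the time of entry into $J_k$. Crossing $J_k$ takes more than one time unit. The two choices of $s_k$ give values of $v(t_k+1)$ that differ by some $2\eta_k>0$, which depends only on $k$. Also, $t_k\to\infty$ as $\lambda_k\uparrow1$.

Proceed inductively. First choose $\lambda_k$ so that $\varrho(t_k)\le\eta_k/k$. Then choose $s_k$ so that

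$$|\bar y_{t_k}(t_k+1)-y(t_k+1)|\ge\eta_k,$$

choosing arbitrarily if the prediction does not exist. Success with $z=O(\varrho)$ would give $\eta_k\le C\eta_k/k$ for all large $k$ by (20), which is impossible.

3) The horseshoe of Smale (1967) is the time-one map of a smooth, compactly supported, 1-periodic planar vector field. After a change of time, this field vanishes for $t\in[0,1/2]$ modulo one. There are two disjoint rectangles such that every binary sequence $(s_k)$ is the itinerary of some orbit.

Generate the periodic time by a harmonic oscillator. As output, take the product of two smooth factors. The first is a function of the planar state, equal to zero on one rectangle and one on the other. The second is a periodic pulse $b(t)$, supported in $(0,1/2)$ modulo one, with $b(1/4)=1$. Then $y=s_kb$ on $[k,k+1]$.

Choose $s_k$ inductively with $|\bar y_k(k+1/4)-s_k|\ge1/2$ whenever the prediction exists. By (20), the observer fails on the resulting trajectory. ∎

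Part 2 explains the two regimes in Theorem 1. Regular observers can give convergence for the whole class, but no common rate. Any polynomial rate becomes available when the injection gain is only required to be bounded on average.

## 4. An application to multiple Euler–Lagrange systems

### 4.1 Problem formulation

Let the followers be

$$M_i(q_i)\ddot q_i+C_i(q_i,\dot q_i)\dot q_i+G_i(q_i)=u_i,\qquad q_i\in\mathbb R^n, \tag{21}$$

with smooth coefficients and the usual three properties:

- $M_i$ is symmetric, bounded and uniformly positive definite.
- $\dot M_i-2C_i$ is skew symmetric.
- $M_ia+C_ib+G_i=Y_i(q_i,\dot q_i,a,b)\theta_i$ for all $a,b$, with $Y_i$ known and smooth and $\theta_i$ unknown.

The objective is that $q_i-y$ and $\dot q_i-\dot y$ tend to zero.

### 4.2 Observer-based control law

Run (6) with $\nu=0$. For $\alpha>0$, put

$$e_i=q_i-\hat y_i,\qquad \varpi_i=\hat\omega_i^\top\phi^i-\alpha e_i,\qquad s_i=\dot q_i-\varpi_i.$$

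With $K_i,\Gamma_i$ symmetric positive definite, apply the law of Slotine and Li (1987):

$$u_i=-K_is_i+Y_i\hat\theta_i,\qquad \dot{\hat\theta}_i=-\Gamma_iY_i^\top s_i,\qquad Y_i=Y_i(q_i,\dot q_i,\dot\varpi_i,\varpi_i). \tag{22}$$

By Theorem 1 and (7), $\hat\omega_i^\top\phi^i$ is Lipschitz in time. Its derivative exists almost everywhere and is computed from (6) and the node's own record of $\dot{\hat y}_i$. Solutions are understood in the sense of Carathéodory.

### 4.3 Stability analysis

**Theorem 3.** *Under Assumptions 1–3, for all initial conditions of (21) and (22), the signals $q_i,\dot q_i,\hat\theta_i,u_i$ are bounded, and $q_i-y\to0$ and $\dot q_i-\dot y\to0$.*

*Proof.* With $\tilde\theta_i=\hat\theta_i-\theta_i$, the closed loop is

$$M_i\dot s_i=-C_is_i-K_is_i+Y_i\tilde\theta_i.$$

The function $\frac12s_i^\top M_is_i+\frac12\tilde\theta_i^\top\Gamma_i^{-1}\tilde\theta_i$ has derivative $-s_i^\top K_is_i$. Hence $s_i$ and $\tilde\theta_i$ are bounded, and $s_i$ is square integrable. By (6),

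$$\dot e_i+\alpha e_i=s_i-(\kappa_i+g_i)z_i. \tag{23}$$

The right side is bounded. Therefore $q_i,\dot q_i,\varpi_i,\dot\varpi_i$ are bounded, and so are $u_i$ and $\dot s_i$. The solution is global, and Barbalat's lemma gives $s_i\to0$.

Theorem 1 and (23) now give $e_i\to0$, so $q_i-y\to0$. Finally,

$$\dot q_i-\dot y=s_i-\alpha e_i+\big(\hat\omega_i^\top\phi^i-\dot y\big)\to0$$

by Theorem 2. ∎

## 5. Examples

Assumption 3 holds whenever finitely many derivatives $(y,\dot y,\dots,y^{(l)})$, viewed as a function of $v$, form an injective immersion on $\Lambda$. The following two leaders are handled by the same observer with $n=1$.

**Example 1.** Consider the Van der Pol leader of Wang, Meng, Zhang and Lewis (2021),

$$\dot v_1=av_2,\qquad \dot v_2=-bv_1+c(1-v_1^2)v_2,\qquad a,b,c>0,$$

with $v(0)\ne0$ and only $y=v_1$ measured. Since $(y,\dot y)=(v_1,av_2)$, Assumption 3 holds. Over any rooted digraph, the followers synchronize with error $o(t^{-\nu/3})$.

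The limit cycle is hyperbolic, so $y$ approaches some $x\in\mathcal B$ exponentially. By (7) and $\tau_j\le j$, the difference $\phi[y]-\phi[x]$ also decays exponentially. Apply part 4 of Theorem 2 over the last period before $t$. This gives

$$\sup_{x\in\mathcal B}\big|\hat\omega_i(t)^\top\phi[x](0)-\dot x(0)\big|=O(t^{-\nu/5}).$$

**Example 2.** Consider any bounded trajectory of the Rössler system

$$\dot v_1=-v_2-v_3,\qquad \dot v_2=v_1+av_2,\qquad \dot v_3=b+v_3(v_1-c),$$

with $y=v_2$. Here $\dot y=v_1+av_2$ and $\ddot y=-v_2-v_3+a\dot y$, so $v\mapsto(y,\dot y,\ddot y)$ is a linear isomorphism. Theorems 1 and 2 apply whether the motion is periodic or chaotic. The followers determine the flow on the limit set up to conjugacy, without being told that the leader now has order three.

## 6. Conclusion

A network can synchronize with a smooth, bounded, observable leader and learn its steady-state dynamics with no model of that leader. One observer does so over every fixed rooted digraph, from relative outputs and without persistent excitation. It has bounded gains in its time-invariant form. In its weighted form, it achieves any prescribed polynomial rate with injection gains bounded on average.

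The analysis assumes exact measurements, and its constants are not uniform over leaders or graphs. Persistent link noise and graphs that are only jointly connected are not covered.
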